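# The Random Coding Bound under Feasibility Decoding: Channels with a Common Output Letter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasibility (zero-undetected-error) decoder accepts a codeword only if no other codeword could have produced the channel output. We consider discrete memoryless channels in which some output letter is reachable from every input, at rates strictly between the critical rate and capacity. For these channels and rates, some sequence of codes attains the random coding exponent under feasibility decoding if and only if the nonzero transition probabilities factor as $A(x)B(y)$ on the support of an optimal input distribution. When they do, a pre-factor of $O(N^{-1/2})$ is achievable, where $N$ is the blocklength. At all but finitely many of these rates, no code has a pre-factor of smaller order. At such rates, the improved pre-factor that Altuğ and Wagner obtained for nonsingular channels is therefore out of reach for this decoder.

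## I. Introduction

Between the critical rate and capacity, the optimal error probability of a discrete memoryless channel (DMC) decays with the random coding exponent $E_{\rm r}(R)$. Altuğ and Wagner [1] sharpened the achievability half of this statement to

$$
\frac{K}{\sqrt N}\,e^{-NE_{\rm r}(R)}\quad\text{(singular case)},\qquad \frac{K}{N^{(1+\rho)/2}}\,e^{-NE_{\rm r}(R)}\quad\text{(nonsingular case)}, \tag{1}
$$

where $\rho\in(0,1)$ is the magnitude of a slope of the exponent. They interpret singularity through the decoder [1, Remark 1]. In the singular case, all codewords that could have produced the output are equally likely, so maximum likelihood decoding only has to find a feasible codeword.

Suppose now that this decoder is used on a channel that need not be singular, with a code designed for it. On which channels does it keep the exponent? And does the pre-factor $N^{-1/2}$ belong to the singular channel or to the decoder?

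We study these questions for DMCs with an output letter that is reachable from every input. This class contains the Z-channel and every DMC followed by erasures of positive probability. For such channels, and rates strictly between the critical rate and capacity, we prove the following.

1. If the nonzero transition probabilities factor as $A(x)B(y)$ on the support of some optimal input distribution, then feasibility decoding can achieve a failure probability of $O(N^{-1/2})e^{-NE_{\rm r}(R)}$.
2. If they do not, then every sequence of codes has a strictly smaller exponent under feasibility decoding.
3. At all but finitely many rates, every code has failure probability $\Omega(N^{-1/2})e^{-NE_{\rm r}(R)}$, whether or not the channel is singular.

The converses in items 2 and 3 assume neither channel symmetry, nor constant composition, nor uniqueness of the optimal input distribution.

The decoder goes back to Forney [4]. Its capacity was studied by Pinsker and Sheverdyaev [5], Telatar [6], Csiszár and Narayan [7], and Ahlswede, Cai and Zhang [8]; see [9] for a review. The factorization condition is due to Csiszár and Narayan. Under it, all feasible codewords of one composition are equally likely, so the exponent in item 1 follows from their argument and only the pre-factor requires work. They also conjectured that factorization is necessary for achieving Shannon capacity. Item 2 is the analogous statement for the exponent, within our class of channels. We make no claim about capacity.

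Refined random coding bounds for general decoding metrics appear in [10], and general upper bounds on mismatched exponents in [11], [12]. The refined converses in [2], [3] concern unrestricted decoders. We know of no earlier result that characterizes when feasibility decoding attains $E_{\rm r}(R)$, or that separates its optimal pre-factor from that of maximum likelihood decoding.

## II. Notation, Definitions and Statement of the Results

### A. Notation

Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. Vectors are in boldface, and $\mathbf x_T$ is the restriction of $\mathbf x$ to the coordinates in $T$. We write $QV$ for the output distribution of a channel $V$ with input distribution $Q$. Mutual information and divergence are written as in [14]. The symbol $K$ denotes a positive constant that may change from line to line. The abbreviation w.h.p. means "with probability tending to one."

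### B. Definitions

Let $W$ be a DMC from $\mathcal X$ to $\mathcal Y$, with capacity $C$ and critical rate $R_{\rm cr}$. Put

$$
E_{\rm o}(\rho,Q):=-\log\sum_y\Big[\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big]^{1+\rho},\qquad E_{\rm r}(R,Q):=\max_{0\le\rho\le1}\{E_{\rm o}(\rho,Q)-\rho R\}. \tag{2}
$$

Let $E_{\rm o}(\rho)$ and $E_{\rm r}(R)$ be the maxima of these quantities over $Q$. Let $\mathcal Q_R$ be the compact set of distributions that attain $E_{\rm r}(R)$.

We say that $W$ has a *common output letter* $y_0$ if

$$
w_0:=\min_xW(y_0|x)>0. \tag{3}
$$

This is equivalent to $R_\infty=0$ in the notation of [13]. To *blank* a coordinate of an output word is to replace it by $y_0$. The point mass at $y_0$ is denoted by $\Delta$, as is the channel that always outputs $y_0$.

An $(N,R)$ code has $\lceil e^{NR}\rceil$ codewords $\mathbf x(m)\in\mathcal X^N$. A message $m$ is *feasible* for $\mathbf y$ if $W^N(\mathbf y|\mathbf x(m))>0$. Let $\mathcal D_m$ be the set of outputs for which $m$ is the only feasible message, and let $\mathcal A$ be the set of outputs with at least two feasible messages. By (3), the set $\mathcal A$ is closed under blanking.

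The *feasibility decoder* returns $m$ on $\mathcal D_m$ and fails on $\mathcal A$. The failure probability of $m$ is $\mathrm p(m):=W^N(\mathcal A|\mathbf x(m))$. Let $\bar P_{\rm f}(N,R)$ and $P_{\rm f}(N,R)$ be the least average and the least maximal failure probability of an $(N,R)$ code. Let $P_{\rm e}(N,R)$ be the least maximal error probability when the decoder is unrestricted.

**Definition 1.** Let $\mathcal S_Q:=\{(x,y):Q(x)W(y|x)>0\}$.

(i) The pair $(Q,W)$ is *factorizable* if there are positive functions $A$ and $B$ with

$$
W(y|x)=A(x)B(y)\quad\text{for all }(x,y)\in\mathcal S_Q. \tag{4}
$$

It is *singular* if $A$ can be taken constant, and *nonsingular* if it is not singular.

(ii) The channel is *factorizable at rate $R$* (resp. *nonsingular at rate $R$*) if $(Q,W)$ has that property for some $Q\in\mathcal Q_R$.

These notions of singularity agree with [1, Definition 1].

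### C. Results

**Theorem 1.** Let $W$ have a common output letter, and let $R\in(R_{\rm cr},C)$.

(i) If $W$ is factorizable at rate $R$, then there is $K_1>0$ such that, for all $N$,

$$
P_{\rm f}(N,R)\le\frac{K_1}{\sqrt N}\,e^{-NE_{\rm r}(R)}. \tag{5}
$$

(ii) Otherwise, there is $\delta>0$ such that, for all sufficiently large $N$,

$$
\bar P_{\rm f}(N,R)\ge e^{-N(E_{\rm r}(R)-\delta)}. \tag{6}
$$

*Proof:* See Section III. ∎

**Theorem 2.** Let $W$ have a common output letter. There is a finite set $\mathcal E$ with the following property. For every $R\in(R_{\rm cr},C)\setminus\mathcal E$, the function $E_{\rm r}$ is differentiable at $R$, and there is $K_2>0$ such that, for all $N$,

$$
\bar P_{\rm f}(N,R)\ge\frac{K_2}{\sqrt N}\,e^{-NE_{\rm r}(R)}. \tag{7}
$$

*Proof:* See Section IV. ∎

The constants in both theorems depend on $W$ and $R$. If $W$ is nonsingular at a rate $R\in(R_{\rm cr},C)$ where $E_{\rm r}$ is differentiable, then [1, Theorem 1] bounds $P_{\rm e}(N,R)$ by the second expression in (1), with $\rho=|E_{\rm r}'(R)|$. We obtain the following.

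**Corollary 1.** Let $W$ have a common output letter, and let $R\in(R_{\rm cr},C)\setminus\mathcal E$.

(i) If $W$ is factorizable at rate $R$, then $\bar P_{\rm f}(N,R)$ and $P_{\rm f}(N,R)$ are both $\Theta(N^{-1/2})e^{-NE_{\rm r}(R)}$.

(ii) If $W$ is nonsingular at rate $R$, then $\bar P_{\rm f}(N,R)/P_{\rm e}(N,R)=\Omega\big(N^{|E_{\rm r}'(R)|/2}\big)$.

**Remark 1.**

(i) The Z-channel is both factorizable and nonsingular. At the rates covered by Corollary 1, feasibility decoding keeps its exponent but loses a polynomial factor.

(ii) If $W(y_0|x)$ does not depend on $x$, then (4) forces $A$ to be constant on the support of $Q$. For such channels, Theorem 1 says that feasibility decoding can attain $E_{\rm r}(R)$ exactly when some optimal pair is singular. This is a converse to the interpretation of singularity in [1].

(iii) For example, let $\mathcal X=\mathbb Z_3$, and let $W(x|x)=a$, $W(x+1|x)=b$ and $W(y_0|x)=1-a-b$ all be positive. The uniform distribution is the only optimal input. At every rate in $(R_{\rm cr},C)$, feasibility decoding attains the exponent if $a=b$ and misses it if $a\ne b$.

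(iv) The proof gives no explicit value for $\delta$ in (6). We do not treat channels without a common output letter, and we do not prove (7) at the rates in $\mathcal E$.

## III. Proof of Theorem 1

### A. Overview

Item (i) is a constant composition random coding argument. For item (ii), a code with the optimal exponent must be decodable over an entire divergence ball of channels. Without factorization, one can move along the boundary of this ball so that $y_0$ becomes rarer while the mutual information is unchanged to first order. This yields outputs in $\mathcal A$ with unusually few blanks. Blanking some of their coordinates, in a way that depends on the transmitted codeword, produces failures that are more likely than the exponent permits.

Fix $R\in(R_{\rm cr},C)$ and write $E:=E_{\rm r}(R)$. For $\rho>0$, take any $Q$ attaining $E_{\rm o}(\rho)$ and define

$$
\begin{aligned}
h_\rho(y)&:=\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}, & f_\rho(y)&:=e^{E_{\rm o}(\rho)}h_\rho(y)^{1+\rho},\\
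V_\rho(y|x)&:=\frac{W(y|x)^{\frac1{1+\rho}}h_\rho(y)^\rho}{\zeta_\rho(x)}, & \imath_\rho(x,y)&:=\log\frac{V_\rho(y|x)}{f_\rho(y)},
\end{aligned} \tag{8}
$$

where $\zeta_\rho(x)$ normalizes the row. Since $\sum_yh(y)^{1+\rho}$ is strictly convex in $h$, none of these depends on the choice of $Q$.

The optimality conditions [13, Theorem 5.6.5] state that $\zeta_\rho(x)\ge e^{-E_{\rm o}(\rho)}$, with equality when $Q(x)>0$. Consequently,

$$
W(y|x)\ge V_\rho(y|x)\,e^{\rho\,\imath_\rho(x,y)-E_{\rm o}(\rho)}\quad\text{whenever }V_\rho(y|x)>0, \tag{9}
$$

with equality exactly when $\zeta_\rho(x)=e^{-E_{\rm o}(\rho)}$.

**Lemma 1.** Let $\rho$ maximize $E_{\rm o}(\rho)-\rho R$ over $\rho\ge0$, and let $Q$ attain $E_{\rm o}(\rho)$. Drop the subscript $\rho$ in (8).

(i) We have $\rho\in(0,1)$ and $Q\in\mathcal Q_R$. Every element of $\mathcal Q_R$ arises in this way.

(ii) We have $QV=f$, and $\imath(x,y)=\frac1{1+\rho}\log W(y|x)-\log h(y)$ on $\mathcal S_Q$. Moreover,

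$$
\mathbb E_{Q\times V}[\imath]=R,\qquad\sum_xQ(x)\imath(x,y_0)\le0,\qquad\sum_xQ(x)\operatorname{Var}_{V(\cdot|x)}[\imath(x,Y)]>0. \tag{10}
$$

(iii) For every channel $V'\ll W$,

$$
D(V'\|W|Q)=E-\rho\big(\mathbb E_{Q\times V'}[\imath]-R\big)+D(V'\|V|Q), \tag{11}
$$

$$
I(Q;V')=\mathbb E_{Q\times V'}[\imath]+D(V'\|V|Q)-D(QV'\|f). \tag{12}
$$

**Lemma 2.** For every $\epsilon>0$ there is $\delta>0$ such that the following holds for large $N$. If a constant composition code has at least $e^{N(R-\delta)}$ codewords and maximal failure probability at most $e^{-N(E-\delta)}$, then its type is within $\epsilon$ of $\mathcal Q_R$.

*Proof:* Both lemmas are proved in Appendix A. ∎

### B. Proof of item (i) of Theorem 1

Take $(\rho,Q)$ as in Lemma 1 with $(Q,W)$ factorizable, and let $d+1$ be the size of the support of $Q$. It suffices to consider large $N$. Let $\mathcal T$ be a type class whose type has the same support as $Q$ and is within $K/N$ of $Q$. Draw $2\lceil e^{NR}\rceil$ codewords independently and uniformly from $\mathcal T$.

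Suppose that $\mathbf x\in\mathcal T$ is sent and $\mathbf y$ is received, and put $J:=\sum_n\imath(x_n,y_n)$. By (4) and Lemma 1(ii), all feasible words in $\mathcal T$ have the same value of $J$. Let $\tilde V(x|y):=Q(x)V(y|x)/f(y)$ be the backward channel. An independent codeword is feasible with probability

$$
e^{-J}\,\frac{\tilde V^N(\mathcal T|\mathbf y)}{Q^N(\mathcal T)}\le Ke^{-J}\Big(\frac N{1+N_0}\Big)^{d/2}, \tag{13}
$$

where $N_0$ is the number of occurrences of $y_0$ in $\mathbf y$.

To see the inequality, note that $Q^N(\mathcal T)\ge N^{-d/2}/K$ by Stirling's formula. For the numerator, condition on the input letters at the positions where $y_n\ne y_0$. The remaining letter counts are multinomial, with $N_0$ trials and $d+1$ fixed positive cell probabilities. Each value of these counts has probability at most $K(1+N_0)^{-d/2}$.

Apply the union bound, truncated at one, and change measure using the equality case of (9). The ensemble average failure probability is at most

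$$
e^{-NE}\,\mathbb E_{V^N(\cdot|\mathbf x)}\bigg[e^{\rho(J-NR)}\min\Big\{1,\;K\Big(\frac N{1+N_0}\Big)^{d/2}e^{-(J-NR)}\Big\}\bigg]. \tag{14}
$$

The event $N_0<Nf(y_0)/2$ has exponentially small probability, and the integrand is always at most $KN^{\rho d/2}$. Off this event, the integrand is at most $K\min\{e^{\rho(J-NR)},e^{-(1-\rho)(J-NR)}\}$.

By (10) and the Berry–Esseen theorem, $J$ lies in any given unit interval with probability at most $K/\sqrt N$. Since $0<\rho<1$, summing over unit intervals bounds (14) by $KN^{-1/2}e^{-NE}$. Choose a code that is no worse than the ensemble average and keep its better half. This proves (5).

### C. Proof of item (ii) of Theorem 1

Assume that no $Q\in\mathcal Q_R$ is factorizable and that (6) fails for every $\delta>0$. We derive a contradiction in four steps.

**Step 1: Reduction to weighted codes.** Along a subsequence, there are codes with average failure probability at most $e^{-NE+o(N)}$. Keep the better half of each code, and then its most common type. By Lemma 2, we may assume that these types converge to some $Q_0\in\mathcal Q_R$.

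The positions and values of the $o(N)$ letters outside the support of $Q_0$ can be chosen in $e^{o(N)}$ ways. Keep the codewords with the most common choice, and delete those positions. This does not increase any failure probability, and $e^{NR-o(N)}$ codewords remain.

Let $\rho$ correspond to $Q_0$ as in Lemma 1, and drop it from the notation in (8). For the rest of this section, restrict $\mathcal X$ to the support of $Q_0$ and $\mathcal Y$ to the support of $f$. Then $V$ and $W$ have the same support, and (9) holds with equality. Define

$$
\mathcal N:=\{Q:QV=f\}.
$$

Every $Q\in\mathcal N$ gives the same function $h$, so it attains $E_{\rm o}(\rho)$. Hence Lemma 1 applies to it, and $(Q,W)$ is not factorizable.

A *weighted code* is a code with a positive prior $\mu$ on its messages. We write $\mathbf X$ for the resulting random codeword. Call a weighted code *$(P,\epsilon)$-good* if $N\ge1/\epsilon$ and, with $\mu$-probability at least $1-\epsilon$,

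$$
\mu(m)\le e^{-N(R-\epsilon)},\qquad\mathrm p(m)\le e^{-N(E-\epsilon)},\qquad\|\operatorname{type}(\mathbf x(m))-P\|\le\epsilon. \tag{15}
$$

A *$Q$-sequence* is a sequence of $(Q,\epsilon)$-good codes with $\epsilon\to0$. Let $\mathcal G$ be the set of $Q\in\mathcal N$ for which a $Q$-sequence exists. It contains $Q_0$, and it is closed by a diagonal argument.

**Step 2: Output distributions.** Fix $Q\in\mathcal N$. By Lemma 1(ii), the function $\imath$ on $\mathcal S_Q$ is not the sum of a function of $x$ and a function of $y$. Take its component orthogonal to all such sums and rescale it. This gives a function $\Gamma$, supported on $\mathcal S_Q$, with zero row sums, zero column sums and $\sum_{x,y}\Gamma(x,y)\imath(x,y)=1$. Define

$$
V_{t,u}(y|x):=V(y|x)+t\big(V(y|x)-\Delta(y)\big)+u\,\frac{\Gamma(x,y)}{Q(x)},\qquad f^{(t)}:=f+t(f-\Delta), \tag{16}
$$

where the last term of $V_{t,u}$ is zero if $Q(x)=0$.

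For small $|t|$ and $|u|$, this is a channel with the same support as $W$, and $QV_{t,u}=f^{(t)}$. Put $\beta:=R-\sum_xQ(x)\imath(x,y_0)$, which is positive by (10). Equations (11) and (12) give

$$
D(V_{t,u}\|W|Q)=E-\rho(\beta t+u)+O(t^2+u^2), \tag{17}
$$

$$
I(Q;V_{t,u})=R+\beta t+u+O(t^2+u^2). \tag{18}
$$

Parts (ii) and (iii) of the next lemma follow the usual argument for the output statistics of good codes [15].

**Lemma 3.** Let $\mathbf Y$ be the output when a $Q$-sequence is sent over a channel $V'$ with the same support as $W$.

(i) If $I(Q;V')<R$, then $\mathbf Y\in\mathcal A$ w.h.p.

(ii) If $D(V'\|W|Q)<E$, then $D(P_{\mathbf Y}\|(QV')^N)\le N(I(Q;V')-R)+o(N)$.

(iii) If $V'=V$, then $D(P_{\mathbf Y}\|f^N)=o(N)$.

*Proof:* (i) By (15) and the law of large numbers, there is $c>0$ such that, w.h.p.,

$$
\mu(m)V'^N(\mathbf Y|\mathbf x(m))\le e^{-cN}(QV')^N(\mathbf Y).
$$

An output outside $\mathcal A$ has at most one feasible message. Therefore the pairs $(m,\mathbf y)$ with $\mathbf y\notin\mathcal A$ that satisfy this inequality have total probability at most $e^{-cN}$.

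(ii) The likelihood ratio $V'^N/W^N$ is at most $e^{ND(V'\|W|Q)+o(N)}$ w.h.p. The second condition in (15) therefore implies that $\mathbf Y\notin\mathcal A$ w.h.p.

Outside $\mathcal A$, the information density between the message and $\mathbf Y$ equals $-\log\mu(m)$. The negative part of an information density has mean at most one. Hence $I(m;\mathbf Y)\ge NR-o(N)$. The claim follows from

$$
D(P_{\mathbf Y}\|(QV')^N)=\sum_n\mathbb E\,D\big(V'(\cdot|X_n)\|QV'\big)-I(m;\mathbf Y),
$$

since the sum equals $NI(Q;V')+o(N)$.

(iii) For small $t>0$, part (ii) applies to $V_{t,0}$, by (17). Blanking each of its outputs independently with probability $t/(1+t)$ gives $V$. By data processing and (18), the divergence is at most $KtN+o(N)$. Let $t\to0$. ∎

**Step 3: Choice of the input distribution.** Good codes remain good when part of the output is revealed.

**Lemma 4.** Send a $Q$-sequence over $V$, with output $\mathbf Y$. Let $T$ be sets of coordinates with $\liminf|T|/N>0$, and let $P_T$ be the type of $\mathbf X_T$. Let $G$ be a random variable with $e^{o(N)}$ values that determines $P_T$ and is conditionally independent of $\mathbf Y$ given the message.

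Put $U:=(\mathbf Y_{T^c},G)$. Let $\mathcal C_U$ be the weighted code with codewords $\mathbf x_T(m)$ and prior $\Pr(m|U)$, restricted to the messages where this is positive. Then, w.h.p., $\mathcal C_U$ is $(P_T,o(1))$-good and $P_T$ is within $o(1)$ of $\mathcal G$.

*Proof:* See Appendix B. ∎

From now on, let $Q$ be an extreme point of the convex hull of $\mathcal G$. Since $\mathcal G$ is compact, such a point exists and belongs to $\mathcal G$.

**Lemma 5.** Every $Q$-sequence satisfies $\sum_n\|P_{X_n}-Q\|=o(N)$.

*Proof:* Suppose not. Then, along a subsequence, there are a letter $x$, a number $c\in(0,1/2)$ and sets $T$ of size $\lfloor cN\rfloor$ such that $P_{X_n}(x)\ge Q(x)+c$ for all $n\in T$.

Apply Lemma 4 to $T$ and to $T^c$, taking $G$ to be the relevant type. Along a further subsequence, $\mathbb EP_T$ and $\mathbb EP_{T^c}$ converge to points $Q_1$ and $Q_2$ in the convex hull of $\mathcal G$. Then $Q=cQ_1+(1-c)Q_2$ with $Q_1\ne Q$, which contradicts extremality. ∎

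Fix a $Q$-sequence. The next lemma is the main estimate. Its proof uses the tensorization argument for comparing channels [17], and an auxiliary observation of a sparse random set of inputs, as in [18].

**Lemma 6.** For each sufficiently small $t>0$, there are random words $\mathbf Z$, with $\mathbf Z\in\mathcal A$ w.h.p., and orderings of the coordinates such that

$$
\gamma(t):=\limsup_{N\to\infty}\frac1N\sum_n\mathbb E\big\|P_{Z_n|Z^{n-1}}-f^{(t)}\big\|
$$

satisfies $\gamma(t)=o(t)$ as $t\downarrow0$.

*Proof:* In this proof, $K$ does not depend on $t$ or on the parameters $\eta$ and $p$ introduced below.

*Construction of $\mathbf Z$.* Let $\kappa$ be a large constant, and let $\mathbf Z$ be the output of the code over

$$
V':=V_{t,\,-\beta t-\kappa t^2}.
$$

By (18), $I(Q;V')<R$ for small $t$. Thus $\mathbf Z\in\mathcal A$ w.h.p., by Lemma 3(i).

Put $a:=3\kappa t^2/\beta$ and $V'':=(1+a)V'-a\Delta$. Then $V''=V_{t'',u''}$, where $t''=t+O(t^2)$, $u''=-\beta t+O(t^2)$ and $\beta t''+u''=(2-a)\kappa t^2$. For large $\kappa$ and small $t$, (17) and (18) give $D(V''\|W|Q)<E$ and $I(Q;V'')\le R+Kt^2$. The channel $V'$ is obtained from $V''$ by independent blanking. Lemma 3(ii) and data processing therefore give

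$$
D\big(P_{\mathbf Z}\|(f^{(t)})^N\big)\le Kt^2N+o(N). \tag{19}
$$

By itself, (19) only gives $\gamma(t)=O(t)$. We show that deleting a small random fraction of the coordinates reduces the divergence to $o(t^2)N$.

*Comparison of two channels.* Fix $\eta\in(0,1/4)$ and $p\in(0,\eta/2)$. Let $\Lambda$ be the channel that returns its input with probability $1/2$ and a uniform letter of $\mathcal X$ otherwise. Define two channels, each of which also reports which alternative occurred:

- $\Psi$ gives a $V'$-output with probability $1-2\eta$, and nothing otherwise.
- $\Phi$ gives a $V$-output with probability $1-\eta$, a $\Lambda$-output with probability $p$, and nothing otherwise.

We claim that, with $p=Kt^2/\eta$ and $t$ small enough in terms of $\eta$,

$$
D(\nu\Psi\|Q\Psi)\le D(\nu\Phi\|Q\Phi)\quad\text{for every input distribution }\nu. \tag{20}
$$

Let $g:=\nu-Q$ and $\nu_\theta:=Q+\theta g$. Taylor's formula gives

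$$
D(\nu V'\|QV')=\int_0^1(1-\theta)\sum_y\frac{(gV')(y)^2}{(\nu_\theta V')(y)}\,d\theta,
$$

and likewise for $V$. Entrywise, we have $V'\ge(1-Kt)V$, $\nu_\theta V\ge(1-\theta)f$ and

$$
(gV')^2\le(1+\eta/2)(gV)^2+Kt^2\|g\|^2/\eta.
$$

For small $t$, these bounds imply

$$
(1-2\eta)D(\nu V'\|QV')\le(1-\eta)D(\nu V\|f)+Kt^2\|g\|^2/\eta.
$$

Pinsker's inequality gives $\|g\|^2\le8D(\nu\Lambda\|Q\Lambda)$, and (20) follows.

Now replace $\Psi$ by $\Phi$ one coordinate at a time, changing the reference marginal from $Q\Psi$ to $Q\Phi$ as well. At each replacement, apply (20) to the posterior of that input given all the other outputs. By the chain rule, the divergence of the whole $\Psi$-output from $(Q\Psi)^N$ is at most that of the whole $\Phi$-output from $(Q\Phi)^N$.

Expand the latter divergence by the chain rule, with the $V$-outputs first. They contribute $o(N)$, by Lemma 3(iii). Let $\nu_n$ be the posterior of $X_n$ given the $\Phi$-outputs at all other coordinates. By convexity, the $\Lambda$-outputs contribute at most

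$$
p\sum_n\mathbb E\,D(\nu_n\Lambda\|Q\Lambda)\le Kp\sum_n\mathbb E\|\nu_n-Q\|.
$$

Thus, if $S$ contains each coordinate independently with probability $1-2\eta$,

$$
\mathbb E_S\,D\big(P_{\mathbf Z_S}\|(f^{(t)})^{|S|}\big)\le Kp\,\xi(p)N+o(N),\qquad\xi(p):=\limsup_N\frac1N\sum_n\mathbb E\|\nu_n-Q\|. \tag{21}
$$

*For fixed $\eta$, $\xi(p)\to0$ as $p\to0$.* Otherwise, along a subsequence, there are $p_N\to0$ for which the average in (21) is bounded away from zero. Let $T$ be the set of coordinates at which $\Phi$ gives nothing. The event $n\in T$ is independent of $\nu_n$, so $N^{-1}\mathbb E\sum_{n\in T}\|\nu_n-Q\|$ is also bounded away from zero.

W.h.p., $|T|\ge\eta N/2$ and there are at most $\sqrt{p_N}N$ outputs of $\Lambda$. Given such a pattern, apply Lemma 4 with $G$ consisting of $P_T$ and the $\Lambda$-outputs. The lemma holds for every sequence of such patterns, and hence uniformly over them. Also, $P_T\to Q$ in probability, because $T$ is a random subset chosen independently of the message. So $\mathcal C_U$ is $(Q,o(1))$-good w.h.p.

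Lemma 5 holds for every $Q$-sequence, so it gives $\mathbb E\sum_{n\in T}\|P_{X_n|U}-Q\|=o(N)$. Given the pattern, $U$ contains the entire $\Phi$-output. By convexity, the same bound holds with $\nu_n$ in place of $P_{X_n|U}$. This is a contradiction.

*Choice of the ordering.* Put the coordinates of $S$ first. The chain rule, Pinsker's inequality and the Cauchy–Schwarz inequality give

$$
\sum_n\mathbb E\big\|P_{Z_n|Z^{n-1}}-f^{(t)}\big\|\le\sqrt{2N\,D\big(P_{\mathbf Z_S}\|(f^{(t)})^{|S|}\big)}+\sqrt{2|S^c|\,D\big(P_{\mathbf Z}\|(f^{(t)})^N\big)}.
$$

Average over $S$ and use (19) and (21). For the orderings that minimize the left side, we obtain

$$
\gamma(t)\le Kt\Big(\sqrt{\xi(Kt^2/\eta)/\eta}+\sqrt\eta\Big).
$$

Divide by $t$, let $t\to0$, and then let $\eta\to0$. ∎

**Step 4: Construction of likely failures.** We use a sequential coupling in the manner of Marton [16]. Fix a small $t$, and order the coordinates as in Lemma 6.

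Let $L$ be the channel on $\mathcal Y$ that fixes every letter other than $y_0$ and sends $y_0$ to each $y\ne y_0$ with probability $tf(y)/f(y_0)$. Then $fL=f^{(t)}$. Choose $c_0>0$, independent of $t$, so that

$$
\alpha(x,y):=c_0\,\frac{V(y|x)f(y_0)}{V(y_0|x)f(y)}\le1\quad\text{for all }x,y.
$$

Draw $m$ from $\mu$, and let $\bar{\mathbf Y}$ be the output of $\mathbf X=\mathbf x(m)$ over $V$. We generate $\mathbf Z$ and $\mathbf Y$ one coordinate at a time.

At step $n$, let $\lambda_n$ be the law of $\bar Y_n$ given $\bar Y^{n-1}$. Let $\pi_n$ be the conditional law $P_{Z_n|Z^{n-1}}$ of Lemma 6, evaluated at the letters already generated. Let $\epsilon_n$ be the smallest number in $[0,1]$ with $(1-\epsilon_n)\lambda_nL\le\pi_n$. Since $f^{(t)}$ is bounded away from zero,

$$
\epsilon_n\le K\big(\|\lambda_n-f\|+\|\pi_n-f^{(t)}\|\big).
$$

Lemma 3(iii), Pinsker's inequality and Lemma 6 will therefore give $\sum_n\mathbb E\epsilon_n\le K\gamma(t)N+o(N)$, once $\mathbf Z$ is shown to have the right law. Using fresh randomness, proceed as follows.

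- With probability $\epsilon_n$, draw $Z_n$ from $(\pi_n-(1-\epsilon_n)\lambda_nL)/\epsilon_n$, and set $Y_n=y_0$.
- Otherwise, draw $Z_n$ from $L(\cdot|\bar Y_n)$. If $Z_n=\bar Y_n$, set $Y_n=Z_n$. If not, set $Y_n=Z_n$ with probability $\alpha(X_n,Z_n)$, and $Y_n=y_0$ with the remaining probability.

The word $Z^{n-1}$ is generated from $\bar Y^{n-1}$ and independent randomness. Hence, given $(\bar Y^{n-1},Z^{n-1})$, the letter $\bar Y_n$ has law $\lambda_n$ and $Z_n$ has law $\pi_n$. So $\mathbf Z$ has the law in Lemma 6. Since $\mathbf Y$ is obtained from $\mathbf Z$ by blanking, $\mathbf Y\in\mathcal A$ w.h.p.

On the other hand, given $m$ and the entire past, $\bar Y_n$ has law $V(\cdot|X_n)$. In the second alternative, $Y_n$ then equals $y\ne y_0$ with probability

$$
V(y|X_n)+V(y_0|X_n)\frac{tf(y)}{f(y_0)}\alpha(X_n,y)=(1+c_0t)V(y|X_n).
$$

The conditional law of $Y_n$ is thus $(1-\epsilon_n)V_{c_0t,0}(\cdot|X_n)+\epsilon_n\Delta$. The chain rule, convexity and (17) give

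$$
\begin{aligned}
D(P_{m,\mathbf Y}\|\mu\times W^N)&\le ND(V_{c_0t,0}\|W|Q)+\log\frac1{w_0}\sum_n\mathbb E\epsilon_n+o(N)\\
&\le N\big(E-\rho\beta c_0t+Kt^2+K\gamma(t)\big)+o(N).
\end{aligned} \tag{22}
$$

Consider the event that $m$ satisfies (15) and $\mathbf Y\in\mathcal A$. It has probability $1-o(1)$ under $P_{m,\mathbf Y}$, and at most $e^{-NE+o(N)}$ under $\mu\times W^N$. By data processing, the left side of (22) is at least $NE-o(N)$. Therefore

$$
\rho\beta c_0t\le Kt^2+K\gamma(t).
$$

This is false for small $t$, by Lemma 6. Item (ii) follows.

## IV. Proof of Theorem 2

For an arbitrary decoder, the decoding sets have total measure at most one. Under feasibility decoding they lie on the boundary of a monotone set, which gains a factor of order $\sqrt N$. The following lemma applies the standard bound on the total influence of a monotone function [19, Section 2.3] in this setting.

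**Lemma 7.** Let $f$ be a distribution on $\mathcal Y$, and let $g(x):=f\{y:W(y|x)=0\}$. Every code satisfies

$$
\sum_m\sum_{\mathbf y\in\mathcal D_m}f^N(\mathbf y)\sum_{n:\,y_n=y_0}g(x_n(m))\le\frac{\sqrt N}4. \tag{23}
$$

*Proof:* Let $\mathcal F$ be the set of outputs with at least one feasible message. Draw $\mathbf Y$ from $f^N$, and let $\mathbf Y^{(n)}$ be $\mathbf Y$ with its $n$th letter redrawn from $f$.

If $Y_n=y_0$, every message feasible for $\mathbf Y^{(n)}$ is feasible for $\mathbf Y$. If also $\mathbf Y\in\mathcal D_m$ and the new letter is unreachable from $x_n(m)$, then $\mathbf Y^{(n)}\notin\mathcal F$. The left side of (23) is therefore at most

$$
\sum_n\mathbb E\Big[\mathbb 1\{Y_n=y_0\}\big(\mathbb 1_{\mathcal F}(\mathbf Y)-\mathbb 1_{\mathcal F}(\mathbf Y^{(n)})\big)\Big]=\operatorname{Cov}\Big(\mathbb 1_{\mathcal F}(\mathbf Y),\sum_n\mathbb 1\{Y_n=y_0\}\Big).
$$

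The two standard deviations are at most $1/2$ and $\sqrt N/2$. ∎

**Lemma 8.** There is a finite set $\mathcal E$ such that the following holds for $R\in(R_{\rm cr},C)\setminus\mathcal E$. The derivative $\rho^*:=-E_{\rm r}'(R)$ exists and lies in $(0,1)$. Near $\rho^*$, the function $h_\rho$ has constant support and is continuously differentiable in $\rho$. For some $c_1\in(0,1]$,

$$
E_{\rm o}(\rho)-\rho R\le E_{\rm r}(R)-c_1(\rho-\rho^*)^2\quad\text{for all }\rho\in[0,1]. \tag{24}
$$

*Proof:* See Appendix C. ∎

Fix such a rate, and write $E:=E_{\rm r}(R)$. By (24), $\mathcal Q_R$ is the set of distributions attaining $E_{\rm o}(\rho^*)$. The all-$y_0$ output belongs to $\mathcal A$, so $\bar P_{\rm f}(N,R)\ge w_0^N$. It therefore suffices to prove (7) for large $N$.

To avoid a polynomial loss from the number of types, we let $\rho$ depend on the codeword, as in Augustin's method [20]. We discretize it at scale $N^{-1/2}$, in the spirit of the net of output distributions in [21].

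*Assigning a parameter to each type.* Let $r_P(\rho):=D(V_\rho\|f_\rho|P)$. For $Q\in\mathcal Q_R$, inequality (9) gives

$$
D(V_\rho\|W|Q)\le E_{\rm o}(\rho)-\rho\,r_Q(\rho).
$$

Equations (11) and (12) at $\rho^*$, together with data processing, give

$$
D(V_\rho\|W|Q)\ge E-\rho^*\big(I(Q;V_\rho)-R\big)\ge E-\rho^*\big(r_Q(\rho)-R\big).
$$

Combining these with (24), we find

$$
(\rho-\rho^*)\big(r_Q(\rho)-R\big)\le-c_1(\rho-\rho^*)^2. \tag{25}
$$

Choose a small closed interval $\mathcal I\subset(0,1)$ centered at $\rho^*$, and then a small $\epsilon>0$. By (10), (25) and compactness, two properties hold for all $P$ within $\epsilon$ of $\mathcal Q_R$. First, the conditional variance of $\imath_\rho$ under $P\times V_\rho$ is bounded away from zero for $\rho\in\mathcal I$. Second, $r_P(\rho)-R$ changes sign on $\mathcal I$.

The functions $r_P$ are uniformly Lipschitz on $\mathcal I$. Each such $P$ can therefore be assigned an integer $k$ with

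$$
\rho_k:=\rho^*+k/\sqrt N\in\mathcal I,\qquad|r_P(\rho_k)-R|\le K/\sqrt N. \tag{26}
$$

*Discarding messages.* Suppose that a code has average failure probability at most $\theta N^{-1/2}e^{-NE}$, where $\theta\in(0,1)$ will be chosen below. Keep the messages with

$$
\mathrm p(m)\le2\theta N^{-1/2}e^{-NE}.
$$

These make up at least half of the code.

Let $\mathcal Y^*$ be the common support of the distributions $f_\rho$, $\rho\in\mathcal I$. Call an input letter *neutral* if the set of outputs it can reach is exactly $\mathcal Y^*$. Two codewords that agree in the positions and values of their non-neutral letters both have failure probability one. Hence, for a small $c_2>0$ and large $N$, at most $e^{NR/2}$ of the kept messages have fewer than $2c_2N$ non-neutral letters. Discard them.

We may assume that $\epsilon\le c_2$. Discard also the messages whose type is farther than $\epsilon$ from $\mathcal Q_R$. By Lemma 2, there are $o(e^{NR})$ of these.

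At least $e^{NR}/4$ messages remain. Each of their codewords has at most $c_2N$ letters that reach an output outside $\mathcal Y^*$. It thus has at least $c_2N$ letters that reach only a proper subset of $\mathcal Y^*$.

*Bounding each decoding set.* Take a remaining message $m$, and let $k$ be the integer assigned to its type. Write $V$, $f$ and $\imath$ for the quantities in (8) at $\rho_k$, and let $g$ be as in Lemma 7. Put

$$
J:=\sum_n\imath(x_n(m),y_n),\qquad z:=z_0+c_1|k|,
$$

where $z_0>0$ is a constant to be chosen.

Under $V^N(\cdot|\mathbf x(m))$, the sum $J$ has uniformly bounded terms, mean $NR+O(\sqrt N)$ and variance $\Theta(N)$. Also, $|k|\le\sqrt N$. By the Berry–Esseen theorem and Hoeffding's inequality, there are constants $\ell,c_3>0$, independent of $z_0$, $\theta$ and $m$, such that for large $N$ the set

$$
\mathcal B_m:=\Big\{\mathbf y:\ NR-z-\ell<J\le NR-z,\ \ \sum_{n:\,y_n=y_0}g(x_n(m))\ge c_3N\Big\} \tag{27}
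$$

has probability at least $2/\sqrt N$. Here only words of positive probability are included.

On $\mathcal B_m$, inequalities (9) and (24) give

$$
\frac{W^N(\mathbf y|\mathbf x(m))}{V^N(\mathbf y|\mathbf x(m))}\ge e^{-NE+c_1k^2-z-\ell}\ge e^{-NE-z_0-\ell}.
$$

Set $\theta:=\frac12e^{-z_0-\ell}$. Then $V^N(\mathcal B_m\cap\mathcal A|\mathbf x(m))\le1/\sqrt N$, so $V^N(\mathcal B_m\cap\mathcal D_m|\mathbf x(m))\ge1/\sqrt N$. Since $f^N=e^{-J}V^N$ on this set,

$$
f^N(\mathcal B_m\cap\mathcal D_m)\ge\frac{e^{-NR+z_0+c_1|k|}}{\sqrt N}. \tag{28}
$$

*Counting.* Let $M_k$ be the number of remaining messages that are assigned the integer $k$. Substituting (27) and (28) into (23), with $f=f_{\rho_k}$, gives

$$
M_k\le\frac{e^{NR-z_0-c_1|k|}}{4c_3}.
$$

For a sufficiently large constant $z_0$, the sum over all integers $k$ is less than $e^{NR}/4$. This is a contradiction, and (7) follows.

## Appendix A: Proofs of Lemmas 1 and 2

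*Proof of Lemma 1:* (i) For $r\in(R_{\rm cr},C)$, we have $E_{\rm r}(r)=\sup_{\rho\ge0}\{E_{\rm o}(\rho)-\rho r\}>0$ [13, Section 5.8]. In particular, a maximizer at $R$ is positive.

Suppose that $\rho\ge1$ is a maximizer. For $r\in(R_{\rm cr},R)$,

$$
E+\rho(R-r)\le E_{\rm r}(r)\le E+(R-r).
$$

So $\rho=1$, and it is a maximizer at every such $r$. If $Q$ attains $E_{\rm o}(1)$, then $\partial_\rho E_{\rm o}(1,Q)=r$ for all these $r$, which is impossible. The statements about $\mathcal Q_R$ now follow from (2).

(ii) The first two identities follow from (8), because $\zeta(x)=e^{-E_{\rm o}(\rho)}$ on the support of $Q$. Differentiating (2) gives $\partial_\rho E_{\rm o}(\rho,Q)=\mathbb E_{Q\times V}[\imath]$, and this equals $R$ by optimality of $\rho$. The middle inequality in (10) is Jensen's inequality. If the conditional variance were zero, then $\imath(x,y)=\imath(x,y_0)$ on $\mathcal S_Q$, which would give $R\le0$.

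(iii) Equation (11) follows from the equality case of (9), and (12) from the definition of $\imath$. ∎

*Proof of Lemma 2:* Define

$$
E_{\rm SP}(r,P):=\min\{D(V'\|W|P):I(P;V')\le r\}.
$$

The sphere-packing bound [14, Theorem 2.5.3] states the following. For $r,\delta>0$ and $N\ge N_0(|\mathcal X|,|\mathcal Y|,\delta)$, a code of constant composition $P$ and rate at least $r+\delta$ has maximal error probability at least $\frac12e^{-N(1+\delta)E_{\rm SP}(r,P)}$.

The function $E_{\rm SP}$ is upper semicontinuous for $r>0$. Indeed, take a minimizer $V'\ll W$ and mix it with a small multiple of $\Delta$. This makes the constraint strict and changes the objective arbitrarily little.

If the lemma failed, there would therefore be a limit of types $P\notin\mathcal Q_R$ with $E_{\rm SP}(R,P)\ge E$. We show that no such $P$ exists.

The channel $\Delta$ is strictly feasible, so Lagrange duality gives $\rho\ge0$ with

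$$
E_{\rm SP}(R,P)=\min_{V',q}\big\{D(V'\|W|P)+\rho D(V'\|q|P)\big\}-\rho R. \tag{29}
$$

Since $E>0$, we have $\rho>0$. By (9), the pair $(V_\rho,f_\rho)$ gives the right side of (29) a value of at most $E_{\rm o}(\rho)-\rho R\le E$. Equality must hold throughout. Hence $\rho$ is a maximizer as in Lemma 1, $\zeta_\rho=e^{-E_{\rm o}(\rho)}$ on the support of $P$, and $(V_\rho,f_\rho)$ attains the minimum in (29).

Minimality in $q$ gives $PV_\rho=f_\rho$. Therefore

$$
\sum_xP(x)W(y|x)^{\frac1{1+\rho}}=h_\rho(y) \tag{30}
$$

whenever $h_\rho(y)>0$.

Suppose that $h_\rho(y)=0$ and $P(x)W(y|x)>0$ for some $x$. Mix both $V_\rho(\cdot|x)$ and $f_\rho$ with weight $s$ on the letter $y$. The objective in (29) changes by $P(x)s\log s+O(s)$, which is negative for small $s$. This contradicts minimality. So (30) holds for all $y$, and $P\in\mathcal Q_R$. ∎

## Appendix B: Proof of Lemma 4

By Lemma 3(iii) and data processing, any event with exponentially small $f^N$-probability has vanishing probability under $P_{\mathbf Y}$. The type of $\mathbf Y_T$ therefore tends to $f$ in probability. By the law of large numbers, so does $P_TV$. Hence $P_T$ is within $o(1)$ of $\mathcal N$ w.h.p.

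Every element of $\mathcal N$ satisfies the first identity in (10). Applying the law of large numbers on the whole block and on $T$, we obtain, w.h.p.,

$$
J:=\sum_{n\notin T}\imath(X_n,Y_n)=|T^c|R+o(N).
$$

Bayes' rule gives

$$
\Pr(m|U)\le\mu(m)\,e^J\,\frac{f^{|T^c|}(\mathbf Y_{T^c})}{P_U(U)}.
$$

The mean of the last fraction is at most the number of values of $G$. By Markov's inequality, the fraction is at most $e^{o(N)}$ w.h.p. Thus $\Pr(m|U)\le e^{-|T|R+o(N)}$ w.h.p.

Next, define

$$
\mathrm p(m,\mathbf y_{T^c}):=W^{|T|}\big(\{\mathbf y_T:(\mathbf y_{T^c},\mathbf y_T)\in\mathcal A\}\,\big|\,\mathbf x_T(m)\big).
$$

Every message of $\mathcal C_U$ is feasible for $\mathbf Y_{T^c}$. So $\mathrm p(m,\mathbf Y_{T^c})$ bounds the failure probability of $m$ in $\mathcal C_U$. By the equality case of (9),

$$
\mathbb E\Big[\mathrm p(m,\mathbf Y_{T^c})\,e^{\rho J-|T^c|E_{\rm o}(\rho)}\,\Big|\,m\Big]=\mathrm p(m).
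$$

The exponential factor equals $e^{-|T^c|E+o(N)}$ w.h.p. Markov's inequality then gives $\mathrm p(m,\mathbf Y_{T^c})\le e^{-|T|E+o(N)}$ w.h.p.

These bounds hold w.h.p. under the joint law of $(m,U)$. By Markov's inequality again, w.h.p. over $U$, they hold with conditional probability $1-o(1)$. All codewords of $\mathcal C_U$ have type $P_T$, and $N=O(|T|)$. So $\mathcal C_U$ is $(P_T,o(1))$-good w.h.p.

Finally, any limit of such types $P_T$ lies in $\mathcal N$ and admits $\epsilon$-good codes for every $\epsilon>0$. It therefore lies in $\mathcal G$. ∎

## Appendix C: Proof of Lemma 8

The real field with exponentiation is o-minimal [22]. A function of one real variable that is definable in this structure is twice continuously differentiable off a finite set, and its zero set is a finite union of points and intervals [23, Chapters 3 and 7].

The functions $E_{\rm r}$ and $\rho\mapsto h_\rho(y)$ are definable, since they are specified by arithmetic operations, exponentials, logarithms and quantifiers over real variables. Thus $E_{\rm r}$ is twice continuously differentiable off a finite set of rates. Also, off a finite set $\mathcal Z\subset(0,1)$, the function $h_\rho$ is continuously differentiable in $\rho\in(0,1)$ and has locally constant support.

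Let $E_{\rm r}$ be twice continuously differentiable near $R\in(R_{\rm cr},C)$, and put $\rho^*:=-E_{\rm r}'(R)\in[0,1]$. There is $K\ge1$ such that, for $|s|\le1/(2K)$ and $\rho\in[0,1]$,

$$
E_{\rm o}(\rho)-\rho(R+s)\le E_{\rm r}(R+s)\le E_{\rm r}(R)-\rho^*s+Ks^2.
$$

Taking $s=-(\rho-\rho^*)/(2K)$ gives (24). In particular, $\rho^*$ is the unique maximizer, and it lies in $(0,1)$ by Lemma 1.

Distinct rates have distinct values of $\rho^*$, because $R=\partial_\rho E_{\rm o}(\rho^*,Q)$ for any $Q$ attaining $E_{\rm o}(\rho^*)$. So only finitely many rates have $\rho^*\in\mathcal Z$. Let $\mathcal E$ consist of these rates and the finitely many rates excluded above. ∎
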